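# Clear Preferences, Unclear Probabilities: The Price of Not Knowing the Prior on Undirected Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner such as PPCP needs to know which value of each hidden variable is preferred and how likely that value is. The preference is usually obvious, while the probability is usually a guess. We ask how much a robot loses, in a single run and without samples, compared with the optimal policy for the true probabilities. We study undirected maps with $k$ independent free-or-blocked variables, perfect sensing and a known safe route.

If the probabilities are known up to one parameter that moves them all in the same direction, one randomized policy is within a factor of 24 of optimal for every value of that parameter. For finitely many parameter values, repeated calls to PPCP come within a constant factor of the bound that PPCP guarantees for the true value. With two parameters on separate groups of variables, the worst-case loss is $\Theta(\log k)$.

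If only the ranking of the probabilities is known, the worst-case loss is $\sqrt k$ up to logarithmic factors. This lower bound uses superpolynomially large maps in which a variable controls many edges. Against a benchmark whose odds of blockage are higher by a factor $1+\varepsilon$, the loss falls to $O(\varepsilon^{-2}\log^3 k)$. The bounds concern travel cost, not planning time.

## Introduction

Likhachev and Stentz (2006) observed that in many planning problems one can say in advance which value of a hidden variable is good news. Their planner, PPCP, uses these *clear preferences* to save computation. It still requires a probability for every hidden variable. In their application the map may come from a satellite image, and the robot crosses the terrain once. It has no earlier runs from which to calibrate the probabilities.

This paper shows that clear preferences can also replace part of the calibration. We give the robot a family of possible priors. The *price* of the family is the smallest factor within which one policy can match the optimal expected cost for every prior in it. Our bounds on the price, for undirected maps with $k$ binary hidden variables, are as follows.

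| What the robot knows | Upper bound | Worst-case lower bound |
|---|---|---|
| The prior up to one monotone parameter | $24$ | |
| The prior up to one such parameter in each of two groups of variables | $O(\log k)$ | $\Omega(\log k)$ |
| The same with $d$ groups | $O(d^2\log k)$ | $\Omega(d^2)$ for $k\ge d^2$ |
| Only the ranking of the probabilities | $O(\sqrt{k\log k})$ | $\Omega(\sqrt{k/\log k})$ |
| Nothing (Westphal 2008) | $O(k)$ | $\Omega(k)$ |

The constant in the first row depends on the preferences. If some edges need a variable to take one value and other edges need the opposite value, a single parameter can cost $\Omega(\log k)$.

The lower bounds in the third and fourth rows use very large maps with shared variables. For rankings we also prove a bound of $k^{\Omega(1)}$ on maps of linear size with one edge per variable.

Optimal planning is PSPACE-hard in the closely related Canadian traveller problem, even with a known prior (Fried et al. 2013), and we do not claim polynomial running times. For one parameter, however, we give a reduction that uses any exact or approximate planner, or PPCP, as a subroutine.

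## The Motivating Problem

Suppose that a classifier assigns a risk score to each unknown cell. If the scores are correct log-odds apart from a common offset, caused for instance by the season, there is one unknown parameter. If forest and marsh have separate offsets, there are two. If we trust only that a higher score means a higher risk, we have a ranking.

Planning with a guess can fail badly even in the first case. Join the start to the goal by $k$ unknown edges of length 1 and one safe edge of length $\sqrt k$. Each unknown edge is blocked with the same probability, and trying a blocked edge costs 2.

Whether one more try is worthwhile does not depend on how many have failed. So, except at one value where the choices tie, an optimal planner with a guessed probability either takes the safe edge at once or keeps trying until the unknown edges run out. The first policy loses a factor $\sqrt k$ when the true probability is 0. The second loses more than $2\sqrt k$ when it is 1.

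On this map a simple cutoff solves the problem. On a general map, different parameter values call for unrelated policies, and rare, expensive outcomes may dominate their expected costs.

## Notations and Assumptions

A *map* is a finite undirected multigraph with positive edge lengths $c(e)$, a start $s$, a goal $g\ne s$ and hidden variables $h_1,\dots,h_k\in\{0,1\}$, where $k\ge2$.

**Each edge has at most one hidden variable.** An edge is either *certain*, meaning always free, or controlled by one $h_i$. It is then free if $h_i=0$ and blocked if $h_i=1$. A variable may control several edges. The certain edges connect $s$ to $g$.

**Sensing is exact.** We use the rule from the worked example of Likhachev and Stentz. An *attempt* at an edge $e$ reveals its variable. If $e$ is free, the robot crosses it and pays $c(e)$. Otherwise it stays where it is and pays $2c(e)$. The run ends at $g$. The robot's *knowledge* is a vector $H\in\{0,1,u\}^k$, where $u$ means unobserved.

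**The value 0 is preferred.** A robot that finds $h_i=0$ can *imitate* the outcome $h_i=1$. Whenever it attempts an edge of $h_i$, it crosses and comes straight back. This implies clear preferences in the sense of Likhachev and Stentz. Our proofs use imitation and the ability to retrace steps, so they do not cover every problem that satisfies their definition.

A *prior* is a vector $p\in[0,1]^k$, identified with the product law in which $\Pr(h_i=1)=p_i$. Inequalities between priors hold coordinatewise. A *chain* is a set of pairwise comparable priors, and it is our model of one monotone parameter.

We write $J(\pi,\mu)$ for the expected cost of a possibly randomized policy $\pi$ under a law $\mu$, and $v^*(p)=\min_\pi J(\pi,p)$. The price of a family $\mathcal P$ on a given map is
$$\inf_\pi\ \sup_{p\in\mathcal P}\ J(\pi,p)/v^*(p).$$

A possibly dependent law $\mu$ is *below* $p$ if $\mu(h_i=1\mid H)\le p_i$ for every $H$ of positive probability with $H_i=u$. A prior $p'\le p$ is below $p$. Under any policy, the conditional law of the hidden variables given the history is $\mu(\cdot\mid H)$.

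## Algorithm

All our policies make trips from $s$ with growing budgets. We first describe these trips. We then treat one parameter, and finally several parameters and rankings.

### Trips and Their Repair

A *$B$-trip* is a deterministic policy that starts at $s$ and attempts an edge $e$ only if its cost so far plus $c(e)$ is at most $B$. It may give up at any time, and then retraces its crossings to $s$ outside this budget.

A $B$-trip costs at most $B$ if it reaches the goal, and at most $2B$ otherwise. Indeed, if it had spent $a$ before its last attempt $e$, its total cost including the return is at most $2a+2c(e)$.

Imitation is possible within a trip. If crossing back would break the budget, the imitated trip could not have made another attempt either.

A trip with *cap* $n$ *wins* if it reaches the goal or observes $n$ previously unknown variables. In the second case it returns at once. Otherwise it *loses*.

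Let $F^n_p(H,B)$ be the least losing probability of a $B$-trip with cap $n$ that starts with knowledge $H$, when the unknown variables follow $p$. We write $F_p=F_p^{k+1}$ for the case without a cap, and $F_p(B)$ when all variables are unknown.

Any trip can be changed so that lower risks do not spoil its guarantee.

**Lemma 1 (Repair).** *Let a $B$-trip $T$, with or without a cap, lose with probability $U_0$ under $p$. There are a $B$-trip $T'$ and numbers $U_t\in[0,1]$, determined by its first $t$ new observations, with the following properties.*

1. *If the $t$-th new variable is $h_i$, the values $U^0,U^1$ that $U_t$ takes for $h_i=0,1$ satisfy $U^0\le U^1$ and $(1-p_i)U^0+p_iU^1\le U_{t-1}$.*
2. *If $T'$ loses, the last $U_t$ equals 1.*

*In particular, $T'$ loses with probability at most $U_0$ whenever each new variable $h_i$ has conditional probability at most $p_i$ of being 1.*

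*Proof.* View $T$ as a binary decision tree on the new variables. Label each node with the probability, under $p$, of losing from that node.

The trip $T'$ follows a pointer in this tree. After observing 1 it moves to the 1-child. After observing 0 it moves to the child with the smaller label, imitating a blockage if that is the 1-child. Let $U_t$ be the label at the pointer.

The first property holds because each label is the $p_i$-weighted average of its children's labels. The second holds because $T'$ can lose only at a losing leaf. Under the final hypothesis, $U_t$ is a nonnegative supermartingale, which gives the last claim. ∎

**Lemma 2.**

*(a) $F_p^n(H,B)$ is continuous and nondecreasing in $p$.*

*(b) Run any policy under a law below $p$. For fixed $B$ and $\tau>0$, the probability that its knowledge ever satisfies $F_p(H,B)>\tau$ is at most $F_p(B)/\tau$.*

*(c) $\int_0^\infty F_p(B)\,dB\le v^*(p)$.*

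*Proof.* (a) There are finitely many $B$-trips, so $F^n_p$ is a minimum of finitely many polynomials in $p$. Monotonicity follows from Lemma 1.

(b) Let $H^0,H^1$ extend $H$ by the two values of an unknown $h_i$. Imitation gives $F_p(H^0,B)\le F_p(H^1,B)$. The optimal trip for $H$ is still available when $h_i$ is known, so
$$(1-p_i)F_p(H^0,B)+p_iF_p(H^1,B)\le F_p(H,B).$$
Thus $F_p(H,B)$ is a nonnegative supermartingale as observations are made. Apply the maximal inequality.

(c) Let $C$ be the cost of an optimal policy. Cutting this policy off at budget $B$ gives a trip that loses only if $C>B$. Integrate $F_p(B)\le\Pr(C>B)$. ∎

Our policies run through *scales* $j\in\mathbb Z$, with budgets $B_j$. Let $a_j$ be the probability that the goal has not been reached by the end of scale $j$. Scales whose budget is smaller than every edge length are skipped. For these, $a_j=F_p(B_j)=1$.

We will use the implication
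$$a_j\le \tfrac14a_{j-1}+b_j\ \text{ for all } j\quad\Longrightarrow\quad \sum_j2^ja_j\le2\sum_j2^jb_j \tag{1}$$
for $b_j\ge0$. To see it, note that each partial sum $S=\sum_{j\le j'}2^ja_j$ is finite and satisfies $S\le S/2+\sum_j2^jb_j$.

### One Unknown Parameter

The policy in Figure 1 does not estimate the parameter. At each scale it plans for the most pessimistic prior under which the current budget is likely to suffice.

We may assume that the chain $\mathcal P$ is closed, since its closure is again a chain. The maximum on line 4 then exists by Lemma 2(a).

```
1  draw ξ uniformly from [0,1) and set B_j = (3/2)^(j+ξ)
2  for each scale j in increasing order, until the goal is reached
3     if some q in P has F_q(H, B_j) ≤ 2/5
4        let q be the largest such prior
5        repair an optimal B_j-trip for q, execute it and update H
```
*Figure 1: Planning for a chain of priors*

**Theorem 1.** *For every map, every chain $\mathcal P$, every $p\in\mathcal P$ and every law $\mu$ below $p$, the policy $\pi$ of Figure 1 satisfies $J(\pi,\mu)\le24\,v^*(p)$. In particular, every chain has price at most 24.*

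*Proof.* Fix $\xi$. Call scale $j$ *bad* if the robot reaches it with $F_p(H,B_j)>2/5$. By Lemma 2(b), this has probability at most $\frac52F_p(B_j)$.

If scale $j$ is reached and is not bad, line 4 chooses $q\ge p$. Then $\mu$ is below $q$, and by Lemma 1 the trip loses with conditional probability at most $2/5$. Therefore
$$a_j\le\tfrac25a_{j-1}+\tfrac35\Pr(j\text{ is bad})\le\tfrac25a_{j-1}+\tfrac32F_p(B_j).$$
The resulting inequality also holds for skipped scales.

Once $B_j$ exceeds the length of a certain route, line 4 chooses the top of the chain and the trip has $U_0=0$. So $a_j=0$ from then on, and $S=\sum_jB_ja_j$ is finite.

Multiplying the recurrence by $B_j$ and summing gives $S\le\frac35S+\frac32\sum_jB_jF_p(B_j)$. Scale $j$ has expected cost at most $B_j(a_{j-1}+a_j)$. The total expected cost is thus at most
$$\tfrac52S\le\tfrac{75}8\sum_jB_jF_p(B_j).$$
Averaging over $\xi$ turns the last sum into $\int_0^\infty F_p(B)\,dB/\ln(3/2)$. The claim follows from Lemma 2(c) and $75/(8\ln(3/2))<24$. ∎

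The theorem also covers a natural form of dependence. Suppose that the parameter is itself random, so that the variables are correlated through a common cause. No policy can do better than $\mathbb E\,v^*(p)$. The policy of Figure 1 is therefore within a factor of 24 of Bayes-optimal for every distribution of the parameter.

### Using PPCP as a Subroutine

Figure 1 needs optimal trips. We now replace them by calls to an ordinary expected-cost planner.

Likhachev and Stentz (2006, Theorem 4) show that PPCP returns a policy and a number $V$ such that the policy's expected cost is at most $V$, and $V\le v^u$. On our maps, $v^u$ is the optimal value of the following *forgetful process*. Each attempt at a variable not yet found blocked is answered by a fresh coin of bias $p_i$, and a blockage is permanent.

To check this description, note that their equation for $v^u$ differs from the Bellman equation of this process in only one respect. It raises the cost-to-go of the blocked outcome to that of the free outcome if the latter is larger. This never affects an optimal action. A blockage leaves the robot in place, at positive cost and with fewer edges, so it is worse than the current value. The free outcome of an optimal action is therefore no worse than the current value.

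Let $v$ denote either $v^*$ or $v^u$, and let $\alpha\ge1$. An *$\alpha$-planner for $v$* takes a map and a prior, and returns a deterministic policy together with an upper bound $V\le\alpha v$ on its expected cost. PPCP is a 1-planner for $v^u$.

Let $G[H,B]$ be the map obtained by deleting the edges known to be blocked, making the edges known to be free certain, and joining every other vertex to $g$ by a fictitious certain edge of length $B$. At scale $j$, with $B=2^j$, the robot does the following.

1. It calls the planner on $G[H,B]$ for each $q\in\mathcal P$, and selects the largest $q$ with $V\le B/5$. If there is none, it moves to the next scale.
2. It turns that policy into a $B$-trip, which gives up where the policy would use a fictitious edge, would break the budget, or is undefined.
3. It executes the repair of this trip, estimating each label it needs from $400k^2$ simulations under $q$.

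**Theorem 2.** *Let $\mathcal P$ be a finite chain. Given an $\alpha$-planner for $v\in\{v^*,v^u\}$, this policy has expected cost $O(\alpha\log(2\alpha))\,v(p)$ under every $p\in\mathcal P$. Each scale uses $|\mathcal P|$ planner calls and $O(k^3)$ simulations.*

*Proof.* We first construct a random variable $C$, defined jointly with the hidden variables, such that $\mathbb EC=v(p)$ and
$$v(G[H,B],p)\le3\,\mathbb E[\min(C,B)\mid H]. \tag{2}$$

For $v=v^*$, let $C$ be the cost of an optimal policy. For $v=v^u$, give each variable an infinite sequence of independent coins whose first coin is $h_i$. Let $C$ be the cost of an optimal forgetful policy that reads these coins.

On $G[H,B]$, simulate that policy. In the forgetful case, draw the later coins of variables known in $H$ privately. When a simulated attempt at a variable known in $H$ is blocked, stay in place. When the simulation would break the budget $B$, take a fictitious edge. This costs at most $C$ if $C\le B$, and at most $3B$ otherwise. Memory and randomization cannot improve on the optimal value of a finite decision process, so (2) follows.

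Put $\beta=1/(30\alpha)$. Call scale $j$ *bad* if $\mathbb E[\min(C,2^j)\mid H]>2\beta2^j$, where $H$ is the knowledge at its start, or the final knowledge if the run has ended. Scales skipped for their small budget are bad.

At a scale that is reached and is not bad, (2) gives $V\le B/5$ for $p$, so the selected prior satisfies $q\ge p$. The unrepaired trip loses under $q$ only when the planner's policy costs at least $B$, which has probability at most $1/5$.

Each label estimate has expected absolute error at most $1/(40k)$. So each of the at most $k$ observations adds at most $1/(20k)$ to the expected label at the pointer. Under $p$, the repaired trip thus loses with probability at most $1/5+1/20=1/4$. Hence $a_j\le a_{j-1}/4+\Pr(j\text{ is bad})$.

Let $Y_j=\min(C,2^j)\,\mathbf 1[C>\beta2^j]$. At a bad scale, $\mathbb E[Y_j\mid H]>\beta2^j$. Markov's inequality gives
$$\sum_j2^j\Pr(j\text{ is bad})\le\frac1\beta\,\mathbb E\sum_jY_j\le\frac{2+\lceil\log_2(1/\beta)\rceil}{\beta}\,\mathbb EC.$$
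For the last step, the terms with $2^j\le C$ sum to at most $2C$, and at most $\lceil\log_2(1/\beta)\rceil$ other terms are nonzero. The expected travel cost is at most $3\sum_j2^ja_j$, so (1) completes the proof. ∎

If some optimal policy for the true prior never uses a variable twice, it runs unchanged in the forgetful process, and $v^u(p)\le v^*(p)$. This is the condition under which Likhachev and Stentz prove PPCP optimal. Under it, Theorem 2 gives cost $O(v^*(p))$ without knowledge of $p$.

### Scaling Up to Several Parameters and Rankings

A family that is not a chain need not have a most pessimistic feasible prior. The robot must then learn from its failures. The following quantity controls how much a failure teaches it.

For a finite set $\Theta$ of priors, let $A(i,a)=\{\theta\in\Theta:\theta_i\le a\}$. We say that $\Theta$ has *width at most $m$* if the sets $A(i,a)$, over all $i$ and $a$, can be split into $m$ families that are each totally ordered by inclusion. For a cap $n$, put
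$$R=\big\lceil15\,(1+k/n+184\,m\ln|\Theta|)\big\rceil.$$

**Lemma 3.** *Let $\Theta$ have width at most $m$. For every budget $B$ and initial knowledge, there is a randomized adaptive sequence of at most $R$ $B$-trips with the following property. For every $\theta\in\Theta$ and every law $\mu$ below $\theta$, conditioned on the initial knowledge, the event*
$$E_\theta=\{\text{the goal is not reached, and }F^n_\theta(H,B)\le\tfrac14\text{ throughout the sequence}\}$$
*has probability at most $1/4$.*

*Proof.* There are finitely many deterministic sequences. By the minimax theorem and compactness of the set of their mixtures, it suffices to treat a random pair $(\theta,\mu)$ with a known, finitely supported distribution. We must find a deterministic sequence with $\Pr(E_\theta)\le1/4$.

*The sequence.* Put $\gamma=1/(8m)$. At the start of a round, let $w$ be the posterior of $\theta$, and define
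$$q_i=\min\{a:w(A(i,a))\ge\gamma\},\qquad A_i=A(i,q_i).$$
Each nonempty set $\{\theta:\theta_i<q_i\}$ is some $A(i,a)$ of weight less than $\gamma$. Within one nested family, a union of such sets equals its largest member. Therefore
$$w(\theta\not\ge q)\le m\gamma=\tfrac18. \tag{3}$$

If $F^n_q(H,B)>1/4$, the sequence *halts*. By Lemma 2(a), $E_\theta$ then fails for every $\theta\ge q$. By (3), the probability that the sequence halts and $E_\theta$ occurs is at most $1/8$.

Otherwise the robot executes the repair of an optimal trip for $q$ with cap $n$. It *abandons* this trip if it is about to observe a new variable $h_i$ while the current posterior gives $A_i$ weight less than $\gamma/2$. Rounds continue until the goal is reached, the sequence halts, or $R$ trips have been made.

Consider a round in which a trip is made, and condition on the history before it. Let $w'$ be the posterior at its end, and let $I$ be the expected decrease in the posterior's entropy. Then $I=\mathbb E\,\mathrm{KL}(w'\|w)$. By the chain rule, $I$ is also the expected sum of the conditional mutual informations between $\theta$ and the individual observations. We write $\mathrm{kl}$ for binary relative entropy.

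*Abandoned trips.* If the trip is abandoned, some $i$ has $w'(A_i)<\gamma/2$ and $w(A_i)\ge\gamma$. Then
$$\mathrm{KL}(w'\|w)\ge\mathrm{kl}(\gamma/2\,\|\,\gamma)\ge(1-\ln2)\gamma/2\ge\gamma/7.$$
So the trip is abandoned with probability at most $7I/\gamma$.

*Other losses.* Let $f(z)=2z-z^2$, which increases from 0 to 1 on $[0,1]$. Consider one observation $h_i$, with $U^0,U^1$ as in Lemma 1. Let $x$ be the current conditional probability that $h_i=1$, and put
$$y=q_i,\qquad\delta=x-y,\qquad\Delta=U^1-U^0\in[0,1],\qquad\bar U=U^0+y\Delta\le U_{t-1}.$$
Since $U_t=\bar U+\Delta(h_i-y)$, the drift $D=\mathbb Ef(U_t)-f(U_{t-1})$ satisfies
$$D\le f'(\bar U)\Delta\delta-\Delta^2x(1-x),\qquad\text{where }0\le f'(\bar U)\le2.$$
If $\delta\le0$, then $D\le0$. If $\delta>0$, we claim that
$$D\le\frac{4\delta^2}{x(1-y)}\le8\int_y^x\frac{z-y}{z(1-z)}\,dz=8\,\mathrm{kl}(y\|x). \tag{4}$$

The first inequality has two cases. If $\delta\ge1-x$, use $D\le2\delta$ and $1-y\le2\delta$. Otherwise, maximizing over $\Delta$ gives $D\le\delta^2/(x(1-x))$, and $1-y<2(1-x)$. The second inequality holds because $z(1-z)\le x(1-y)$ on $[y,x]$.

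Still assuming $\delta>0$, let $x'$ be the conditional probability that $h_i=1$ given also that $\theta\in A_i$. Since $\mu$ is below $\theta$, we have $x'\le y<x$. Since the trip has not been abandoned, $A_i$ has posterior weight at least $\gamma/2$. The mutual information between $\theta$ and $h_i$ is at least that between $\mathbf 1[\theta\in A_i]$ and $h_i$, and hence at least
$$\tfrac\gamma2\,\mathrm{kl}(x'\|x)\ge\tfrac\gamma2\,\mathrm{kl}(y\|x).$$

By (4), every drift is at most $16/\gamma$ times the information in the observation. Summing over the trip gives
$$\mathbb Ef(U_{\rm last})\le f(\tfrac14)+16I/\gamma=\tfrac7{16}+16I/\gamma.$$
This bounds the probability of losing without abandoning, because $U_{\rm last}=1$ in that case.

*Counting trips.* Together, the two estimates show that every round with a trip satisfies
$$\tfrac9{16}\le\Pr(\text{the trip wins})+23I/\gamma.$$
At most $1+k/n$ trips can win, and the total expected decrease in entropy is at most $\ln|\Theta|$. The expected number of trips is therefore at most
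$$\tfrac{16}9(1+k/n+184\,m\ln|\Theta|)\le R/8.$$
So $R$ trips are made with probability at most $1/8$. Adding the contribution of halting gives $\Pr(E_\theta)\le1/4$. ∎

**Lemma 4.** *Let $\pi$ run the sequence of Lemma 3 at the budgets $B_j=2^j$. Suppose that a law $\mu$ is below both some $\theta\in\Theta$ and some prior $p$, and that*
$$F^n_\theta(H,B)\le F_p(H,B)+\tfrac18\quad\text{for all }H,B. \tag{5}$$
*Then $J(\pi,\mu)\le128R\,v^*(p)$.*

*Proof.* If the robot fails at scale $j$, then by (5) either $E_\theta$ occurs or $F_p(H,B_j)$ exceeds $1/8$ at some time. Lemmas 3 and 2(b) give $a_j\le a_{j-1}/4+8F_p(B_j)$.

Scale $j$ costs at most $2RB_j$. By (1), the total expected cost is at most
$$4R\sum_jB_ja_j\le64R\sum_jB_jF_p(B_j).$$
Since $F_p(B)$ is nonincreasing in $B$, the last sum is at most $2\int_0^\infty F_p(B)\,dB\le 2v^*(p)$. ∎

Call a prior *ranked* if $p_1\le\dots\le p_k$. Let $p^\varepsilon$ be obtained from $p$ by multiplying all odds of blockage by $1+\varepsilon$, so that $p_i^\varepsilon=(1+\varepsilon)p_i/(1+\varepsilon p_i)$.

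**Theorem 3.** *On every map:*

*(a) One policy has cost $O(\sqrt{k\log k})\,v^*(p)$ under every ranked prior $p$.*

*(b) For each $\varepsilon\in(0,1]$, one policy has cost $O(\varepsilon^{-2}\log^3k)\,v^*(p^\varepsilon)$ under every ranked prior $p$.*

*Proof.* Take a grid of $m$ values in $[0,1]$ that includes 1. Let $\Theta$ consist of the ranked priors with entries in the grid. Then $|\Theta|\le(k+1)^m$. For each grid value $a$, the sets $A(i,a)$ decrease with $i$, so the width is at most $m$. Hence $R=O(m^2\log k+k/n)$.

Let $\theta$ be $p$ rounded up to the grid. The true law $p$ is below $\theta$.

(a) Put $n=\lceil\sqrt{k/\ln k}\,\rceil$ and $m=\lceil13\sqrt n\,\rceil$. Use the grid $\sin^2(\pi l/2m)$ for $l=1,\dots,m$. Each variable then has Hellinger affinity
$$\sqrt{p_i\theta_i}+\sqrt{(1-p_i)(1-\theta_i)}\ge\cos(\pi/2m).$$
Take a trip that attains $F_p(H,B)$ and impose the cap $n$. This does not increase its losing probability.

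Its decision tree now has depth at most $n$. By induction on the depth, its leaf distributions under $p$ and $\theta$ have affinity at least $\cos^n(\pi/2m)$. Their total variation distance is therefore at most
$$\sqrt{1-\cos^{2n}(\pi/2m)}\le\frac{\pi\sqrt n}{2m}<\frac18.$$
This proves (5), and Lemma 4 applies with $R=O(n\log k+k/n)=O(\sqrt{k\log k})$.

(b) Put $n=k+1$. Use the grid consisting of 1 and the probabilities with odds $(1+\varepsilon)^l$ for integers $|l|\le\lceil\ln(8k)/\ln(1+\varepsilon)\rceil$. It has $m=O(\varepsilon^{-1}\log k)$ values, and $\theta_i\le p_i^\varepsilon+1/(8k)$ for all $i$.

Thus $\theta$ is within total variation distance $1/8$ of the prior $\min(\theta,p^\varepsilon)$. By Lemma 2(a), $F_\theta\le F_{p^\varepsilon}+1/8$. Since $p$ is also below $p^\varepsilon$, Lemma 4 applies with $p^\varepsilon$ as the benchmark. ∎

A *$d$-parameter family* splits the variables into $d$ nonempty groups and lets the probabilities in each group range over a chain of their own.

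**Theorem 4.** *On every map, every $d$-parameter family has price $O(d^2\log k)$.*

*Proof.* Close each chain. For each integer $0\le z\le8dk$, keep its largest element with coordinate sum at most $z/(8d)$, if there is one. Let $\Theta$ be the product of these finite chains.

Then $|\Theta|\le(8dk+1)^d$. The sets $A(i,a)$ with $i$ in one group are nested, so the width is at most $d$. Every $p$ in the family has some $\theta\ge p$ in $\Theta$ with $\|\theta-p\|_1\le1/8$. Apply Lemma 4 with $n=k+1$. ∎

## Example

Return to the map with $k$ parallel unknown edges, and let $\mathcal P$ contain all constant priors. While $1\le B<\sqrt k$ and enough edges remain untried, a trip can try $t=\lfloor(B+1)/2\rfloor$ of them. It loses with probability $q^t$, so line 4 of Figure 1 chooses $q=(2/5)^{1/t}$.

The robot therefore tries batches of geometrically growing size, and its working prior approaches 1. Once $B\ge\sqrt k$, it plans for $q=1$ and reaches the goal with certainty. Under a true probability $p$, its expected cost is $O(\min\{1/(1-p),\sqrt k\})$, which is the order of the optimum.

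## Lower Bounds

Our hard maps consist of a long certain edge from $s$ to $g$, called the safe edge, and of *corridors* that meet only at $s$ and $g$. A corridor begins with a certain edge of length 1 and continues through a series of two-terminal networks called *gates*. The gate edges are so short that exploring all gates of a corridor costs at most 1. Unused variables can be added to reach a given $k$.

**Theorem 5.**

*(a) For all large $k$ there is a map on which the ranked priors have price $\Omega(\sqrt{k/\log k})$.*

*(b) For every $\varepsilon\in(0,1/2]$ there is a map with $k=O(\varepsilon^{-4}\log(1/\varepsilon))$ on which every policy has cost $\Omega(\varepsilon^{-2})\,v^*(p^\varepsilon)$ under some ranked prior $p$.*

*(c) For $d\ge2$ and $k\ge d^2$ there are a map and a $d$-parameter family of price $\Omega(d^2)$.*

*In these maps a variable controls many edges, and the number of edges is not polynomially bounded in $k$.*

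*Proof.* Fix $m\ge2$. Make $m^2$ blocks, indexed by $(l,r)\in[m]^2$, each containing $b=\lceil32m^2\ln m\rceil$ variables.

For a permutation $\sigma$ of $[m]$, call block $(l,r)$ *low* if $l\in\{\sigma(1),\dots,\sigma(r)\}$, and *high* otherwise. In the prior $p^\sigma$, its variables have probability $(l-1)/m$ if it is low and $l/m$ if it is high. Order the blocks by increasing $l$ and then by decreasing $r$. Every $p^\sigma$ is ranked in this order.

Gate $(l,r)$ is passable exactly when at most a fraction $(l-\frac12)/m$ of its block equals 1. It consists of parallel paths, one for each minimal set of zeros that ensures this.

For every permutation $\rho$, make a corridor with copies of the gates $(\rho(1),1),\dots,(\rho(m),m)$, in that order. Give the safe edge length $m^2$.

*The informed robot.* Call a gate *correct* if it is passable when low and impassable when high. By Hoeffding's inequality with margin $1/(4m)$, a gate is incorrect with probability at most $e^{-b/(8m^2)}\le m^{-4}$. This remains true when the odds are multiplied by $1+\varepsilon$ with $\varepsilon\le1/m$, since that raises each probability by at most $1/(4m)$.

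A robot that knows $\sigma$ tries corridor $\sigma$ and, if that fails, takes the safe edge. Under either prior it pays at most $2+m^{-3}(1+m^2)\le3$ in expectation.

*Reduction to a guessing game.* All gates are correct with probability at least $3/4$. Let $\mu^\sigma$ be $p^\sigma$ conditioned on this event, so that $J(\pi,p^\sigma)\ge\frac34J(\pi,\mu^\sigma)$. Under $\mu^\sigma$ the blocks are independent, and the law of a block depends on $\sigma$ only through whether it is low.

Suppose that the longest common prefix of $\rho$ and $\sigma$ has length $t<m$. The first $t$ gates of corridor $\rho$ are low. The next is high, because $\rho(t+1)\notin\{\sigma(1),\dots,\sigma(t+1)\}$. Thus $\rho$ and $t$ determine the laws of all blocks that the robot can reach in this corridor.

A policy can therefore be simulated by a player who guesses permutations, is told the length of the common prefix, and must eventually guess $\sigma$. Each entry into a corridor is a guess, and the player samples each block when it is first needed. If the robot takes the safe edge, the player finishes with at most $m^2$ more guesses, fixing one position at a time. The number of guesses never exceeds the robot's cost.

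*The guessing game.* Let $\sigma$ be uniform and fix the player's randomness. Fix $r$ and condition on $\sigma(1),\dots,\sigma(r-1)$. Until some guess is right in its first $r$ positions, this conditioning determines all answers.

The player thus tries the $m-r+1$ candidates for $\sigma(r)$ in a predetermined order. On average it receives the answer $r-1$ at least $(m-r)/2$ times. Summing over $r$ gives at least $m(m-1)/4$ guesses in expectation.

Consequently, every policy has cost at least $3m(m-1)/16$ under some $p^\sigma$. Since $k=m^2b=O(m^4\log m)$, this proves (a). Taking $m=\lfloor1/\varepsilon\rfloor$ proves (b).

For (c), take $m=d$. Replace each block by one variable, with probability 0 if low and 1 if high, and each gate by one edge. The variables with a common $l$ form a group whose probabilities range over a chain. The same game applies. ∎

A polynomial loss remains when each unknown edge has its own variable.

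**Theorem 6.** *There is a constant $\kappa>0$ such that, for all large $k$, the ranked priors have price at least $k^\kappa$ on some series-parallel map with $O(k)$ edges in which each variable controls at most one edge.*

*Proof.* We use the amplifier of Valiant (1984). Take four independent copies of a network that is passable with probability $z$, and arrange them as two parallel pairs in series within each pair. The result is passable with probability $\psi(z)=1-(1-z^2)^2$.

The only fixed point of $\psi$ in $(0,1)$ is $\phi=(\sqrt5-1)/2$, and $\psi'(\phi)>1.5$. Moreover, $\psi(z)\le2z^2$ and $1-\psi(z)\le4(1-z)^2$. So $O(\log m)$ iterations send values at least $\phi+\Omega(1/m)$ above $1-m^{-2}$, and values at most $\phi-\Omega(1/m)$ below $m^{-2}$.

Make $m$ corridors with one gate each, and a safe edge of length $m$. Gate $l$ is the amplifier applied to a path of $l$ edges, with a new variable for every edge. There are $m^{O(1)}$ variables in total.

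One uniformly chosen gate is low and the others are high. The edges of gate $l$ are free with probability $\phi^{1/(l+1/2)}$ if it is low, and $\phi^{1/(l-1/2)}$ if it is high. All these priors are ranked when the gates are ordered by decreasing $l$.

The basic path is passable with probability $\phi^{l/(l\pm1/2)}=\phi\pm\Omega(1/m)$. Hence each gate is incorrect with probability at most $m^{-2}$, and the informed robot pays at most 3.

All gates are correct with probability at least $1/2$. Conditioned on this, the simulation in Theorem 5 reduces navigation to guessing a uniform element of $[m]$ with yes-or-no answers. This takes at least $m/2$ guesses on average, so the price is at least $m/12$. ∎

Finally, the constant price in Theorem 1 survives neither a second parameter nor the loss of the preferences.

**Theorem 7.** *For all large $k$:*

*(a) Some two-parameter family has price $\Omega(\log k)$ on a map with $O(k)$ edges and at most one edge per variable.*

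*(b) If a map may also contain edges that are free exactly when their variable equals 1, some chain has price $\Omega(\log k)$.*

*Proof.* Use $N=\lfloor k/2\rfloor$ corridors, each with two unknown edges in series, and a safe edge of length $N$. The priors are point masses indexed by $t\in[N]$.

For (a), the first unknown edge of corridor $j$ is blocked exactly when $j>t$, and the second exactly when $j<t$. The first edges range over one chain and the second edges over another.

For (b), let $h_i=1$ exactly when $i>t$. These priors form a chain. The first unknown edge of corridor $j$ is free when $h_j=0$, and the second when $h_{j+1}=1$.

In both cases only corridor $t$ is passable, and the informed robot pays at most 2. Entering corridor $j$ reveals only how $j$ compares with $t$. A deterministic searcher can hit at most $2^r-1$ values of $t$ within $r$ entries. Every policy therefore pays $\Omega(\log N)$ on average over a uniform $t$. ∎

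## Related Work

Our model is a form of the Canadian traveller problem (Papadimitriou & Yannakakis 1991). PPCP (Likhachev & Stentz 2006; 2009) and its bounded-suboptimal variant (Chatterjee, Kusnur, & Likhachev 2021) take the prior as input. So does the algorithm of Lim, Hsu, and Lee (2017) for correlated blockages. At the other extreme, competitive analysis uses no prior and has ratios linear in the number of blockages, even with randomization (Westphal 2008). Bampis, Escoffier, and Xefteris (2022) add a prediction of the blocked edges and keep the clairvoyant benchmark. Our benchmark is the optimal policy for the unknown prior, as in prior-independent mechanism design (Dhangwatnotai, Roughgarden, & Yan 2015). We know of no earlier sublinear bound of this kind for chains or rankings on general maps.

The closest uses of monotonicity are in learning. Guo et al. (2021) derive sample bounds from *strong monotonicity*, which says that a policy optimal for one distribution keeps its guarantee under a more favorable one. Lemma 1 enforces such a property through a comparison in the style of rollout (Bertsekas, Tsitsiklis, & Wu 1997). Agarwal et al. (2023) obtain additive regret bounds for monotone stochastic problems that are solved repeatedly. Both papers rely on repeated draws of the variables. Our robot sees each variable at most once, and its guarantee is multiplicative. Paindaveine (2026) studies a single run with one unknown probability in the different setting of optimal stopping.

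Several of our tools are borrowed. Geometric budgets with a random offset come from online search (Kao, Reif, & Tate 1996), and recurrences like (1) appear in stochastic covering (Im, Nagarajan, & van der Zwaan 2016). Lemma 3 follows the information-ratio method of Russo and Van Roy (2016), combined with minimax duality as in Bubeck et al. (2015). Discretizing monotone sequences is standard in online isotonic regression, where the regret exponent is $1/3$ (Kotłowski, Koolen, & Malek 2016). Our exponent is $1/2$ because a robot that must commit to a route learns little from a failure, as the guessing game in Theorem 5 shows.

We leave open the exact exponent for rankings on maps of polynomial size, the best constant in Theorem 1, and an efficient counterpart of Theorem 2 for rankings.
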